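\documentclass{article}

\usepackage{amsfonts,amsthm,amssymb}
\usepackage{mathtools}
\usepackage{hyperref}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\frC}{\mathfrak{C}}
\newcommand{\frE}{\mathfrak{E}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfn}{\mathbf{n}}
\newcommand{\bfK}{\mathbf{K}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\comb}{\mathrm{I\!I\!I}}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\ang}{\langle}{\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\ran}{ran}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
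\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On generic phase retrieval from finely sampled spectrograms with an arbitrary Schwartz window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    We investigate which functions in $L^2(\bbR^d)$ are determined, up to a global phase, by samples of the magnitude of their short-time Fourier transform. In dimension one, no window and no lattice determine all functions, but a dense set of functions is known to be determined on fine lattices when the window is Gaussian. We prove that recovery is the generic case for every nonzero Schwartz window and in every dimension: if a uniformly discrete set comes within distance $\delta$ of every point of the time-frequency plane, then the functions which it determines among all square integrable functions form a dense $G_\delta$ set. Here, $\delta > 0$ depends on the window and is not effective. In fact, any given Schwartz function becomes recoverable almost surely after an arbitrarily small multiple of one random reference function is added to it. The result applies to all sufficiently fine lattices. It includes smooth compactly supported windows, for which even the full spectrogram fails to determine a dense set of functions.
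\end{abstract}

\paragraph{Keywords} Phase retrieval, short-time Fourier transform, sampling, Baire category, Dirac comb, Fredholm maps

\section{Introduction}

Fix a window $\varphi \in L^2(\bbR^d)$. We ask when a function $f \in L^2(\bbR^d)$ is determined by the modulus of its \emph{short-time Fourier transform} (STFT),
\begin{equation*}
    V_\varphi f(x,\omega) := \rme^{\pi \rmi x \cdot \omega} \int_{\bbR^d} f(t) \overline{\varphi(t-x)} \rme^{-2\pi\rmi t \cdot \omega} \dd t, \qquad (x,\omega) \in \bbR^{2d},
\end{equation*}
on a discrete set $\Lambda \subset \bbR^{2d}$. This is the \emph{sampled STFT phase retrieval problem}. It models ptychography, where $\varphi$ is the probe, as well as the inversion of audio spectrograms \cite{Phasebook}.

The data do not change when $f$ is multiplied by a constant of modulus one. So, we write $f \sim g$ if $g = cf$ with $\abs{c} = 1$. In the terminology of \cite{Wellershoff}, the functions in
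\begin{equation*}
    \frE_\varphi(\Lambda) := \bigl\{ f \in L^2(\bbR^d) \bigm| \forall g \in L^2(\bbR^d) : \abs{V_\varphi g} = \abs{V_\varphi f} \text{ on } \Lambda \Rightarrow g \sim f \bigr\}
\end{equation*}
are the \emph{examples}, and those in its complement $\frC_\varphi(\Lambda)$ are the \emph{counterexamples}. We call $g$ a \emph{competitor} of $f$ if it has the same data as $f$. Note that nothing is assumed about competitors beyond square integrability.

On the sampling sets of greatest interest, namely lattices, counterexamples cannot be avoided: for $d = 1$, they exist for every window and every lattice \cite{GrohsLiehrBarriers}. What one would like to know is whether they are the rule or the exception. We show that, for every nonzero Schwartz window and all sufficiently fine sampling sets, they are the exception in the sense of Baire category.

\subsection{Overview of the literature on sampled STFT phase retrieval}

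Counterexamples on lattices were first found for the Gaussian window \cite{AlaifariWellershoffCounter} and then for all windows \cite{GrohsLiehrBarriers}. Uniqueness can be restored by changing the problem. One may assume that both $f$ and its competitors are bandlimited or supported in a given compact set \cite{AlaifariWellershoffBand,GrohsLiehrInjectivity,GrohsLiehrShafkulovska}, use several windows \cite{GrohsLiehrRathmairMulti}, or sample on specially designed sets \cite{GrohsLiehrRoot,GrohsLiehrRathmairLiouville}. A recent result of the last kind provides uniformly discrete sets with $\frE_\varphi(\Lambda) = L^2(\bbR^d)$ whenever $\varphi$ is a Gaussian times a nonzero polynomial \cite{DGLT}. No result of this kind can hold for all windows, because a compactly supported window has counterexamples even for $\Lambda = \bbR^{2d}$; see, e.g., \cite{DJLT}.

For the Gaussian window in dimension one, the counterexamples on any lattice are dense, while the Gaussian itself is an example on $a\bbZ^2$ for $a < 1$ \cite{ABSW}. This led to the questions of whether the examples are dense as well, and of which of the two sets is larger \cite{Phasebook}. Wellershoff \cite{Wellershoff} answered the first one: finite linear combinations of Hermite functions are examples on every uniformly discrete set of lower Beurling density greater than one. His proof uses the Bargmann transform and the growth theory of entire functions, and is therefore tied to the Gaussian. We are not aware of an earlier result that gives a dense set of examples on a lattice for a non-Gaussian window.

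\begin{remark}[Why finite-dimensional results do not settle the question]
    In $\bbC^n$, almost every vector is determined by suitable magnitude measurements \cite{BalanCasazzaEdidin}, including STFT magnitudes \cite{JaganathanEldarHassibi}. One cannot pass to $L^2(\bbR^d)$ by exhausting it with finite-dimensional subspaces, because a competitor of a function in such a subspace need not lie in any of them.
\end{remark}

\subsection{Main results}

We call $\Lambda \subset \bbR^{2d}$ \emph{$\delta$-dense} if every closed ball of radius $\delta$ meets $\Lambda$. Further notation is collected in Section~\ref{sec:notation}.

\begin{theorem}[Main theorem]\label{thm:main}
    Let $d \in \bbN$ and let $\varphi \in \calS(\bbR^d)$ be nonzero. There exists $\delta > 0$, depending only on $\varphi$, such that $\frE_\varphi(\Lambda)$ is a dense $G_\delta$ subset of $L^2(\bbR^d)$ for every uniformly discrete, $\delta$-dense set $\Lambda \subset \bbR^{2d}$. In particular, $\frC_\varphi(\Lambda)$ is meagre.
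\end{theorem}

For sufficiently fine sampling sets, this answers both of the above questions, the second one in the sense of category, for all Schwartz windows and in all dimensions. No analyticity is assumed and there is no condition on the zeroes of the ambiguity function $V_\varphi \varphi$. The difficult part is the density of $\frE_\varphi(\Lambda)$, which we prove in the following stronger form.

\begin{theorem}[A universal reference function; cf.~Theorem~\ref{thm:ae}]\label{thm:reference}
    Let $\varphi \in \calS(\bbR^d)$ be nonzero. There exist $\delta > 0$ and a (non-centred) Gaussian random element $\varrho$ of $L^2(\bbR^d)$, both depending only on $\varphi$, with the following property. For every $\delta$-dense set $\Lambda$, every $f \in \calS(\bbR^d)$ and every $t > 0$,
    \begin{equation*}
        f + t \varrho \in \frE_\varphi(\Lambda) \qquad \text{almost surely.}
    \end{equation*}
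\end{theorem}

Adding a reference is the idea behind holography; see, e.g., \cite{Barmherzig}. Here, however, the reference is arbitrarily weak and the competitors are not assumed to contain it.

\begin{example}[Compactly supported probes]\label{ex:compact}
    Let $\varphi \in C_c^\infty(\bbR^d)$ be nonzero and let $\Lambda = a\bbZ^{2d}$. If $f_1, f_2$ are nonzero and have compact supports that are far apart, then $f_1 + f_2$ and $f_1 - f_2$ have the same spectrogram. So, $\frC_\varphi(\Lambda)$ is dense for every $a > 0$. By Theorem~\ref{thm:main}, it is nevertheless meagre once $a$ is small.
\end{example}

From \cite{Wellershoff}, we take the plan of first controlling the behaviour of a competitor at infinity and only then proving uniqueness. Both steps require different tools. We show that, after a symplectic change of coordinates, the Dirac comb is determined by its full spectrogram, both exactly and to first order, whatever the window is (Sections~\ref{sec:position} and~\ref{sec:comb}). We then damp the comb slowly in time and frequency to obtain a function $b \in L^2(\bbR^d)$. If $v$ decays faster than $b$, then every competitor of $b + v$ turns out to be equivalent to some $b + u$, where $u$ also decays faster than $b$ (Section~\ref{sec:infinity}). This step uses weak limits of translates in the tradition of Beurling \cite{Beurling,GOR}. It turns phase retrieval into a nonlinear Fredholm problem. We solve that problem in Section~\ref{sec:generic} by combining Smale's proof of the infinite-dimensional Sard theorem \cite{Smale} with an idea of Connelly from the rigidity theory of frameworks \cite{Connelly,GortlerHealyThurston}: at a generic point and at any of its competitors, the derivatives of the measurement map have the same range. (See \cite{NiYueCheungSo} for an earlier link between rigidity theory and phase retrieval in finite dimensions.)

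\subsection{Some preliminaries on the short-time Fourier transform}

The facts in this section are standard \cite{Folland,Groechenig}. Write $e(t) := \rme^{2\pi\rmi t}$. For $z = (x,\omega)$ and $z' = (x',\omega')$, let
\begin{equation*}
    U(z) f(t) := e\bigl(\omega \cdot (t - x/2)\bigr) f(t-x), \qquad [z,z'] := \omega \cdot x' - x \cdot \omega',
\end{equation*}
such that
\begin{equation}\label{eq:commutation}
    U(z) U(z') = e([z,z']/2)\, U(z+z') = e([z,z'])\, U(z') U(z).
\end{equation}
Let $\varphi \in \calS$ with $\norm{\varphi}_2 = 1$, and abbreviate $V := V_\varphi$. Then, $Vf(z) = \ang{f, U(z)\varphi}$ is smooth and polynomially bounded for $f \in \calS'$, and it decays rapidly for $f \in \calS$. By \eqref{eq:commutation},
\begin{equation}\label{eq:covariance}
    V(U(w) f)(z) = e([w,z]/2)\, Vf(z-w).
\end{equation}
For polynomially bounded $F$, let $V^\ast F := \int F(w) U(w) \varphi \dd w \in \calS'$. We have $V^\ast V f = f$ for $f \in \calS'$, the operator $V^\ast$ is bounded from $L^2(\bbR^{2d})$ to $L^2(\bbR^d)$, and
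\begin{equation}\label{eq:kernel}
    \abs{\ang{V^\ast F, U(z) \psi}} \leq \int_{\bbR^{2d}} \abs{F(w)} \, \abs{V\psi(w-z)} \dd w, \qquad \psi \in \calS.
\end{equation}
We note two consequences. First, the \emph{truncations} $f^{(n)} := V^\ast(1_{B_n} Vf) \in \calS$ converge to $f$ in $\calS'$, and the functions $Vf^{(n)}$ obey a common polynomial bound. Secondly, if $f_n \in \calS'$ and the functions $Vf_n$ obey a common polynomial bound, then a subsequence of $(Vf_n)$ converges locally uniformly to $Vf$, for some $f \in \calS'$. We refer to this as the \emph{selection principle}.

Moyal's formula, applied to $V_{U(\zeta)\varphi} U(\zeta) f$ and $Vg$, reads
\begin{equation}\label{eq:moyal}
    \int_{\bbR^{2d}} e([\zeta,z])\, Vf(z) \overline{Vg(z)} \dd z = V\varphi(\zeta) \, \ang{U(\zeta) f, g}, \qquad f,g \in \calS.
\end{equation}
This explains the role of the open set
\begin{equation*}
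    \Omega := \{ \zeta \in \bbR^{2d} \mid V\varphi(\zeta) \neq 0 \},
\end{equation*}
which contains the origin and satisfies $\Omega = -\Omega$.

Finally, for every $S \in \mathrm{Sp}(2d,\bbR)$, there is a unitary \emph{metaplectic operator} $\mu(S)$, unique up to a phase, which preserves $\calS$ and satisfies $\mu(S) U(z) \mu(S)^{-1} = U(Sz)$. Locally in $S$, the phases can be chosen such that $S \mapsto \mu(S)\varphi \in \calS$ is continuous. Linear changes of variables, multiplications by chirps and the Fourier transform are of this form. Replacing $\varphi$ by $\mu(S)\varphi$ replaces $\Omega$ by $S\Omega$, and
\begin{equation}\label{eq:metaplectic}
    \frE_{\mu(S)\varphi}(S\Lambda) = \mu(S)\, \frE_\varphi(\Lambda).
\end{equation}

\subsection{Auxiliary results on Gabor frames}

We say that $\Lambda$ is a \emph{sampling set} for $\varphi$ if $\sum_{\lambda \in \Lambda} \abs{Vf(\lambda)}^2 \eqsim \norm{f}_2^2$ for $f \in L^2(\bbR^d)$.

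\begin{theorem}[Feichtinger--Gr\"ochenig \cite{FeichtingerGroechenig,GroechenigDescribing}]\label{thm:frame}
    For every nonzero $\varphi \in \calS$, there exists $\delta > 0$ such that every uniformly discrete, $\delta$-dense set is a sampling set for $\varphi$.
\end{theorem}

The next lemma rests on the compactness argument by which one proves that phase retrieval is continuous whenever it is possible \cite{AlaifariGrohs}.

\begin{lemma}\label{lem:gdelta}
    If $\Lambda$ is a uniformly discrete sampling set for $\varphi$, then $\frE_\varphi(\Lambda)$ is a $G_\delta$ set.
\end{lemma}

\begin{proof}
    It suffices to show that, for $\epsilon > 0$, the set of all $f$ which have a competitor $g$ with $\min_{\abs{c} = 1} \norm{g - cf}_2 \geq \epsilon$ is closed. Let $f_n \to f$ and let $g_n$ be such a competitor of $f_n$. Then, $\abs{Vg_n} \to \abs{Vf}$ in $\ell^2(\Lambda)$. So, the sequences $Vg_n|_\Lambda$ are bounded in $\ell^2(\Lambda)$ and have uniformly small tails, and a subsequence converges in $\ell^2(\Lambda)$. Since $\Lambda$ is a sampling set, the corresponding $g_n$ converge in $L^2(\bbR^d)$. Their limit is a competitor of $f$ of the required kind.
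\end{proof}

\subsection{Notation and terminology}\label{sec:notation}

We write $\calS$ and $\calS'$ for the Schwartz functions and the tempered distributions on $\bbR^d$. The pairing $\ang{\cdot,\cdot}$ extends the inner product of $L^2$ and is linear in its first argument. The open ball of radius $r$ around $z$ is $B_r(z)$, and $B_r := B_r(0)$. We set $\ang{z} := 1 + \abs{z}$ and use $\ang{z+w} \leq \ang{z}\ang{w}$ without further mention. A set is \emph{uniformly discrete} if the distances between its points are bounded away from zero. The symbols $\lesssim$ and $\eqsim$ denote one-sided and two-sided inequalities up to positive constants.

\section{Main results}

Throughout this section, $\varphi \in \calS$ has norm one. Let $\comb \in \calS'$ denote the Dirac comb, i.e., the counting measure of $\bbZ^d$. For $\nu = (k,l) \in \bbZ^{2d}$, let
\begin{equation*}
    T_\nu f(t) := e(l \cdot t) f(t-k) = (-1)^{k \cdot l}\, U(\nu) f(t), \qquad D_\nu := I - T_\nu.
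\end{equation*}
The operators $T_\nu$ form a representation of $\bbZ^{2d}$, and the tempered distributions fixed by all of them are exactly the multiples of $\comb$.

\subsection{Windows in general position}\label{sec:position}

We say that $\varphi$ is in \emph{general position} if
\begin{enumerate}
    \item[(G1)] $\Omega$ meets $\kappa + n\bbZ^{2d}$ for all $\kappa \in \frac12 \bbZ^{2d}$ and all $n \in \bbN$;
    \item[(G2)] $V\comb$ is nonzero on a dense subset of $\bbR^{2d}$.
\end{enumerate}

\begin{lemma}\label{lem:position}
    There exists $S \in \mathrm{Sp}(2d,\bbR)$ such that $\mu(S)\varphi$ is in general position.
\end{lemma}

\begin{proof}
    We show that each of the two conditions holds for a residual set of matrices $S$.

    For (G1), note first that $\Omega$ is unbounded. Otherwise, $\abs{\varphi}^2$ would have a compactly supported Fourier transform, so that $\varphi \neq 0$ almost everywhere. But then $V\varphi(x,\cdot)$, which is the Fourier transform of $\varphi \, \overline{\varphi(\cdot - x)}$ up to a unimodular factor, would be nonzero for every $x$.

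    Let $\Gamma = \kappa + n\bbZ^{2d}$. The set of all $S$ with $S\Omega \cap \Gamma \neq \emptyset$ is open. To see that it is dense, fix $S_0$ and choose $\zeta_j \in S_0\Omega$ with $\abs{\zeta_j} \to \infty$, as well as $\gamma_j \in \Gamma$ with $\gamma_j - \zeta_j$ bounded. Along a subsequence, $\zeta_j/\abs{\zeta_j}$ and $\gamma_j/\abs{\zeta_j}$ converge to the same unit vector. The symplectic group acts transitively on $\bbR^{2d} \setminus \{0\}$, so its orbit maps are open. Hence, there are $S_j \to I$ with $S_j \zeta_j = \gamma_j$, and $S_j S_0 \Omega$ meets $\Gamma$.

    For (G2), fix an open ball $B \subset \bbR^{2d}$. The set of all $S$ such that $\ang{U(z)\mu(S)\varphi, \comb} = 0$ for all $z \in B$ is closed, and it suffices to show that it has no interior point. Suppose that $S_0$ is one, let $z_0$ be the centre of $B$ and set $\psi := U(z_0)\mu(S_0)\varphi$. Then,
    \begin{equation}\label{eq:vanishing}
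        \ang{U(z)\mu(S)\psi, \comb} = 0 \qquad \text{for all } (z,S) \text{ near } (0,I).
    \end{equation}
    Since $\comb$ is its own Fourier transform, $\widehat\psi$ satisfies \eqref{eq:vanishing} too. We will show that \eqref{eq:vanishing} forces compact support. Then, both $\psi$ and $\widehat\psi$ are compactly supported, which contradicts $\psi \neq 0$.

    By \eqref{eq:vanishing}, for all matrices $A$ near $I$, the sequence $c_n = \psi(An)$ satisfies
    \begin{equation}\label{eq:gaps}
        \sum_{n \in \bbZ^d} c_n\, e(\omega \cdot n + n \cdot Cn) = 0, \qquad (\omega,C) \in O,
    \end{equation}
    where $O$ is an open neighbourhood of zero in $\bbR^d \times \mathrm{Sym}_d(\bbR)$. It is known from the theory of exponential sums with growing gaps \cite{Jaffard,Kahane} that this implies $c = 0$; we include a short argument. Let $E$ be the closed subspace of all $c \in \ell^1(\bbZ^d)$ that satisfy \eqref{eq:gaps}. The frequencies $\theta_n := (n, nn^\top)$ obey
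    \begin{equation*}
        \abs{\theta_n - \theta_{n'}}^2 \geq \abs{n-n'}^2 + \tfrac12 \abs{n-n'}^2 \abs{n+n'}^2 \geq \abs{n}^2, \qquad n' \neq n.
    \end{equation*}
    Integrate \eqref{eq:gaps} against $\chi(\tau) e(-\theta_n \cdot \tau)$, where $\tau = (\omega,C)$ and $\chi \in C_c^\infty(O)$ has integral one. For every $p > 0$, this gives $\abs{c_n} \lesssim \ang{n}^{-p} \norm{c}_1$ on $E$. So, the unit ball of $E$ is compact and $E$ is finite-dimensional. Differentiating in $\omega$ shows that $E$ is invariant under the commuting operators $(c_n) \mapsto (n_i c_n)$. If $E$ were nontrivial, it would contain a common eigenvector. Such a vector is supported at a single $n$ and cannot satisfy \eqref{eq:gaps}.

    Therefore, $\psi(An) = 0$ for all $n \in \bbZ^d$ and all $A$ near $I$. These points $An$ cover the complement of a ball, so $\psi$ has compact support.
\end{proof}

From here until the end of the proof of Theorem~\ref{thm:ae}, we assume that $\varphi$ is in general position.

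The Poisson summation formula gives $\ang{\psi_1,\comb}\overline{\ang{\psi_2,\comb}} = \sum_\nu \ang{\psi_1, T_\nu \psi_2}$ for $\psi_1,\psi_2 \in \calS$. With $\psi_1 = U(z)\varphi$ and $\psi_2 = U(\kappa)U(z)\varphi$, this and \eqref{eq:commutation} yield
\begin{align}
    \abs{V\comb(z)}^2 &= \sum_{\nu \in \bbZ^{2d}} \pm V\varphi(\nu)\, e([z,\nu]), \label{eq:series0} \\
    \abs{V\comb(z)}\,\abs{V\comb(z+\kappa)} &= \abs[\Big]{\sum_{\zeta \in \kappa + \bbZ^{2d}} c_\zeta V\varphi(\zeta)\, e([z,\zeta])}, \qquad \kappa \in \bbR^{2d}, \label{eq:series}
\end{align}
where the $c_\zeta$ are unimodular and independent of $z$. In particular, $\abs{V\comb}^2$ is $\bbZ^{2d}$-periodic with mean one.

\begin{lemma}\label{lem:pairs}
    The set $\Omega \cap \bbZ^{2d}$ generates $\bbZ^{2d}$. Moreover, for every $\kappa \in \bbR^{2d} \setminus \bbZ^{2d}$, there exist $\zeta_0 \in \kappa + \bbZ^{2d}$ and $\nu \in \bbZ^{2d}$ such that $\zeta_0, \zeta_0 + \nu \in \Omega$ and $[\zeta_0,\nu] \notin \bbZ$.
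\end{lemma}

\begin{proof}
    A proper subgroup of $\bbZ^{2d}$ lies in a subgroup of prime index $p$ and thus misses a coset of $p\bbZ^{2d}$. So, the first claim follows from (G1).

    If the second claim fails for $\kappa$, then $\zeta \mapsto e([\kappa,\zeta])$ is constant on $\Omega \cap (\kappa + \bbZ^{2d})$. The right-hand side of \eqref{eq:series} is then $\kappa$-periodic in $z$, so
    \begin{equation*}
        \abs{V\comb(z)}\,\abs{V\comb(z+\kappa)} = \abs{V\comb(z-\kappa)}\,\abs{V\comb(z)}.
    \end{equation*}
    By (G2) and continuity, $\abs{V\comb}$ is $2\kappa$-periodic. Now, \eqref{eq:series0} shows that $[2\kappa,\nu] \in \bbZ$ for all $\nu \in \Omega \cap \bbZ^{2d}$, and the first claim gives $2\kappa \in \bbZ^{2d}$. Choose $\nu \in \bbZ^{2d}$ with $e([\kappa,\nu]) = -1$. By (G1), $\Omega$ meets both $\kappa + 2\bbZ^{2d}$ and $\kappa + \nu + 2\bbZ^{2d}$. On these sets, $e([\kappa,\zeta])$ equals $1$ and $-1$, respectively: a contradiction.
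\end{proof}

\subsection{Three uniqueness properties of the Dirac comb}\label{sec:comb}

We make three choices which depend on $\varphi$ only. Let $N \subset (\Omega \cap \bbZ^{2d}) \setminus \{0\}$ be a finite set that generates $\bbZ^{2d}$. Let $r > 0$ be such that $\Omega$ contains $B_{2r}$ and $B_{2r}(\pm\nu)$ for all $\nu \in N$. Let $P \subset \bbR^{2d}$ be a finite set such that
\begin{equation*}
    P + B_{2r} + \bbZ^{2d} = \bbR^{2d}, \qquad [\nu,\kappa] \notin \bbZ \quad \text{for all } \nu \in N,~\kappa \in P.
\end{equation*}
A \emph{test family} $(\sigma_1,\dots,\sigma_J)$ is a list, in a fixed order, of the distributions
\begin{equation*}
    c_\kappa U(\kappa)\comb, \quad \rmi c_\kappa U(\kappa)\comb, \qquad \kappa \in P,
\end{equation*}
where the $c_\kappa$ are any unimodular numbers. Since $T_\nu U(\kappa)\comb = e([\nu,\kappa]) U(\kappa)\comb$, the operators $T_\nu$ map test families to test families.

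\begin{proposition}\label{prop:comb}
    Let $(\sigma_j)_{j=1}^J$ be a test family and let $y,h,h_0,\dots,h_J \in \calS'$.
    \begin{enumerate}
        \item If $\abs{Vy} = \abs{V\comb}$ on $\bbR^{2d}$, then $y = c\,\comb$ with $\abs{c} = 1$.
        \item If $\Re(V\comb\, \overline{Vh}) = 0$ on $\bbR^{2d}$, then $h = \rmi t\,\comb$ with $t \in \bbR$.
        \item If $\Re(Vh_0 \overline{V\sigma_j}) = \Re(V\comb\, \overline{Vh_j})$ on $\bbR^{2d}$ for $j = 1,\dots,J$, then there exist $c \in \bbC$ and $t \in \bbR^J$ such that $h_0 = c\,\comb$ and $h_j = \overline c \sigma_j + \rmi t_j \comb$.
    \end{enumerate}
\end{proposition}

\begin{proof}
    For $a \in C_c^\infty(\bbR^{2d})$, the operator $U[a] := \int a(\zeta) U(\zeta) \dd\zeta$ has a Schwartz kernel and so maps $\calS'$ to $\calS$. If $a$ is supported in $\Omega$, then \eqref{eq:moyal} gives
    \begin{equation*}
        \ang{U[a] f, g} = \int w_a\, Vf\, \overline{Vg} \dd z, \qquad w_a(z) := \int \frac{a(\zeta)}{V\varphi(\zeta)}\, e([\zeta,z]) \dd\zeta,
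    \end{equation*}
    for $f,g \in \calS$. Since $w_a$ is a Schwartz function, this extends to $f,g \in \calS'$ by truncation. Consequently, any finite relation $\sum_i \Re(Vf_i \overline{Vg_i}) = 0$ on $\bbR^{2d}$ implies
    \begin{equation}\label{eq:deconv}
        \sum_i \bigl(\ang{U[a] f_i, g_i} + \ang{U[a] g_i, f_i}\bigr) = 0, \qquad a \in C_c^\infty(\Omega).
    \end{equation}
    If $a \in C_c^\infty(B_{2r})$ and $\nu \in N$, then $D_\nu^\ast U[a] D_\nu = U[a']$ with $a' \in C_c^\infty(\Omega)$, by \eqref{eq:commutation} and the choice of $r$. So, the same relation implies
    \begin{equation}\label{eq:stress}
        \sum_i \bigl(\ang{U[a] D_\nu f_i, D_\nu g_i} + \ang{U[a] D_\nu g_i, D_\nu f_i}\bigr) = 0, \quad a \in C_c^\infty(B_{2r}),~\nu \in N.
    \end{equation}
    All terms that involve $\comb$ drop out of \eqref{eq:stress}. Note also that $f \in \bbC\comb$ as soon as $D_\nu f = 0$ for all $\nu \in N$.

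    \emph{Item 1.} For $\chi \in C_c^\infty(B_r)$, we have $U[\chi]^\ast U[\chi] = U[a]$ with $a \in C_c^\infty(B_{2r})$. So, \eqref{eq:stress} gives $\norm{U[\chi] D_\nu y}_2^2 = 0$. Letting $\chi$ run through an approximate identity, we obtain $D_\nu y = 0$ for $\nu \in N$. Hence, $y = c\,\comb$, and clearly $\abs{c} = 1$.

    \emph{Item 2.} For $f \in \calS'$, consider the distributions
    \begin{equation*}
        Zf(\zeta) := \ang{U(\zeta) f, \comb}, \qquad \widetilde Z f(\zeta) := \ang{U(\zeta)\comb, f}
    \end{equation*}
    on $\bbR^{2d}$, whose values at a test function $a$ are obtained by writing $U[a]$ in place of $U(\zeta)$. The map $Z$ is a version of the Zak transform. It is injective: if $Zf = 0$, then the Schwartz functions $U[\chi]f$ have vanishing Zak transform for all $\chi \in C_c^\infty$, so they vanish, and so does $f$. For $\nu \in \bbZ^{2d}$, \eqref{eq:commutation} gives
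    \begin{gather}
        Zf(\zeta+\nu) = \pm e([\zeta,\nu]/2)\, Zf(\zeta), \qquad \widetilde Zf(\zeta+\nu) = \pm e(-[\zeta,\nu]/2)\, \widetilde Zf(\zeta), \label{eq:quasi} \\
        Z(D_\nu f)(\zeta) = \bigl(1 - e([\zeta,\nu])\bigr) Zf(\zeta), \label{eq:ZD}
    \end{gather}
    with the same sign in both parts of \eqref{eq:quasi}. In particular, the support of $Zf$ is $\bbZ^{2d}$-periodic.

    By \eqref{eq:deconv}, $Zh + \widetilde Zh = 0$ on $\Omega$. If $\zeta_0$ and $\zeta_0 + \nu$ both lie in $\Omega$, then we may use this equation near both points and eliminate $\widetilde Zh$ by \eqref{eq:quasi}. We obtain
    \begin{equation}\label{eq:eliminate}
        \bigl(1 - e([\zeta,\nu])\bigr) Zh(\zeta) = 0 \qquad \text{for } \zeta \text{ near } \zeta_0.
    \end{equation}
    By Lemma~\ref{lem:pairs}, it follows that $Zh$ is supported in $\bbZ^{2d}$. Now, let $\nu \in N$. By \eqref{eq:ZD}, $Z(D_\nu h)$ is supported in $\bbZ^{2d}$ as well, and it vanishes near the origin by \eqref{eq:eliminate} with $\zeta_0 = 0$. So, $D_\nu h = 0$. Hence, $h = c\,\comb$, and the hypothesis gives $\Re c = 0$.

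    \emph{Item 3.} Let $\nu \in N$ and $a \in C_c^\infty(B_{2r})$. By \eqref{eq:stress},
    \begin{equation*}
        \ang{U[a] D_\nu h_0, D_\nu \sigma_j} + \ang{U[a] D_\nu \sigma_j, D_\nu h_0} = 0, \qquad j = 1,\dots,J.
    \end{equation*}
    The two members of the test family that belong to $\kappa \in P$ differ by the factor $\rmi$, so both summands vanish. As $D_\nu U(\kappa)\comb$ is a nonzero multiple of $U(\kappa)\comb$, we get $\ang{U(-\kappa) U[a] D_\nu h_0, \comb} = 0$. This says that $Z(D_\nu h_0)$ vanishes on $B_{2r}(-\kappa)$. By the choice of $P$, it vanishes everywhere, and so $h_0 = c\,\comb$. The hypothesis now reads $\Re(V\comb\, \overline{V(h_j - \overline c \sigma_j)}) = 0$, and item~2 completes the proof.
\end{proof}

\subsection{Determining the behaviour of competitors at infinity from samples}\label{sec:infinity}

Fix a test family and set $\sigma_0 := \comb$. Let $0 < \delta \leq 1$ and let $\Lambda$ be $\delta$-dense. In this section, constants depend on $\varphi$ but on neither $\delta$ nor $\Lambda$, and ``$\delta$ is small'' means that $\delta$ is less than such a constant. Define
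\begin{equation*}
    m(z) := (1 + \delta\abs{z})^{-d-1}, \qquad b_j := V^\ast(m V\sigma_j), \qquad b := b_0.
\end{equation*}
The $b_j$ lie in $L^2(\bbR^d)$ because $m \in L^2(\bbR^{2d})$ and the $V\sigma_j$ are bounded. We measure all functions relative to $m$ and write
\begin{equation*}
    Wf := \frac{Vf}{m}, \qquad Q(f,g) := \Re\bigl(Wf\, \overline{Wg}\bigr).
\end{equation*}
Since $m(w)/m(z) \leq (1 + \delta\abs{z-w})^{d+1}$, we have
\begin{equation}\label{eq:weight}
    \frac{m(w)}{m(z)} \leq \ang{z-w}^{d+1}, \qquad \abs[\Big]{\frac{m(w)}{m(z)} - 1} \leq \delta \ang{z-w}^{d+1}.
\end{equation}
Applying \eqref{eq:kernel} to $F = (m - m(z)) V\sigma_j$ therefore yields
\begin{equation}\label{eq:close}
    \abs{Wb_j(z) - V\sigma_j(z)} \lesssim \delta, \qquad z \in \bbR^{2d},~j = 0,\dots,J.
\end{equation}

For $\bfh = (h_0,\dots,h_J) \in (\calS')^{J+1}$, let $\abs{W\bfh} := \max_j \abs{Wh_j}$ and
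\begin{equation*}
    L\bfh := \bigl( Q(h_0,b_j) - Q(b,h_j) \bigr)_{j=1}^J.
\end{equation*}
The equation $L\bfh = 0$ has the trivial solutions
\begin{equation*}
    \bfn(p) := (cb,\ \overline c b_1 + \rmi t_1 b,\ \dots,\ \overline c b_J + \rmi t_J b), \qquad p = (c,t) \in \bbC \times \bbR^J,
\end{equation*}
which depend real-linearly on $p$. Every translate of $[0,1]^{2d}$ contains a point with $\abs{V\comb} \geq 1$. We assume from now on that $\delta$ is small enough for \eqref{eq:close} to give $\abs{Wb} \geq 1/2$ at such points. Then,
\begin{equation}\label{eq:cube}
    \sup_{z + [0,1]^{2d}} \abs{Wb} \eqsim 1, \qquad \sup_{z + [0,1]^{2d}} \abs{W\bfn(p)} \eqsim \abs{p}, \qquad z \in \bbR^{2d}.
\end{equation}
For $\nu \in \bbZ^{2d}$, let $\norm{f}_\nu$ be the supremum of $\abs{Wf}$ over $\nu + [-1,1]^{2d}$, and define $\norm{\bfh}_\nu$ in the same way. We first transfer Proposition~\ref{prop:comb} to the sampled setting, locally and approximately.

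\begin{lemma}\label{lem:local}
    For all $\eta > 0$ and $A \geq 1$, there exists $\rho \geq 1$ such that the following holds for all $\delta \leq 1/\rho$, all $\delta$-dense sets $\Lambda$ and all $\nu \in \bbZ^{2d}$.
    \begin{enumerate}
        \item If $\abs{Wy} \leq A\ang{\cdot - \nu}$ on $\bbR^{2d}$ and $\abs[\big]{\abs{Wy}^2 - \abs{Wb}^2} \leq 1/\rho$ on $\Lambda \cap B_\rho(\nu)$, then $\min_{\abs{c}=1} \norm{y - cb}_\nu \leq \eta$.
        \item If $\abs{Wh} \leq \ang{\cdot - \nu}^9$ on $\bbR^{2d}$ and $\abs{Q(b,h)} \leq 1/\rho$ on $\Lambda \cap B_\rho(\nu)$, then $\min_{t \in \bbR} \norm{h - \rmi tb}_\nu \leq \eta$.
        \item If $\abs{W\bfh} \leq \ang{\cdot - \nu}^9$ on $\bbR^{2d}$ and $\abs{L\bfh} \leq 1/\rho$ on $\Lambda \cap B_\rho(\nu)$, then $\min_p \norm{\bfh - \bfn(p)}_\nu \leq \eta$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    Each item remains true when $\rho$ is increased, so we may treat them separately. Suppose that item~3 fails for every $\rho = n \in \bbN$, with data $\delta_n$, $\Lambda_n$, $\nu_n$ and $\bfh_n$. The objects $m$, $W$, $b_j$ and $\bfn$ then depend on $n$, which we suppress. For $f \in \calS'$, let $f^\sharp := T_{-\nu_n} f / m(\nu_n)$. By \eqref{eq:covariance},
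    \begin{equation}\label{eq:sharp}
        Vf^\sharp(z) = \vartheta_n(z)\, \frac{m(z+\nu_n)}{m(\nu_n)}\, Wf(z+\nu_n),
    \end{equation}
    where $\vartheta_n$ is unimodular and independent of $f$. By \eqref{eq:weight}, the quotient in \eqref{eq:sharp} is at most $\ang{z}^{d+1}$ and tends to one locally uniformly. By the selection principle, we may thus assume that $V\bfh_n^\sharp \to V\bfh$ locally uniformly, for some $\bfh \in (\calS')^{J+1}$. By \eqref{eq:close}, $Vb_j^\sharp - V(T_{-\nu_n}\sigma_j) \to 0$ locally uniformly. Hence, along a further subsequence, $Vb^\sharp \to V\comb$ and $Vb_j^\sharp \to V\sigma_j'$ locally uniformly, for some test family $(\sigma_j')_{j=1}^J$.

    Every $z \in \bbR^{2d}$ is a limit of points $\lambda_n - \nu_n$ with $\lambda_n \in \Lambda_n$, and $L\bfh_n(\lambda_n) \to 0$ for such points. By \eqref{eq:sharp}, $\bfh$ therefore satisfies the hypothesis of item~3 of Proposition~\ref{prop:comb} for the family $(\sigma_j')$. Let $p = (c,t)$ be the parameters provided there. Then, $V\bfn(p)^\sharp \to V\bfh$ locally uniformly as well, and \eqref{eq:sharp} gives $\norm{\bfh_n - \bfn(p)}_{\nu_n} \to 0$. This is a contradiction. Items~1 and~2 follow by the same argument from items~1 and~2 of Proposition~\ref{prop:comb}.
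\end{proof}

To pass from local to global statements, we associate with every bounded sequence $a : \bbZ^{2d} \to [0,\infty)$ the majorant
\begin{equation*}
    a_\nu^\ast := \sup_{\nu' \in \bbZ^{2d}} \ang{\nu' - \nu}^{-8} a_{\nu'}.
\end{equation*}
This operation is monotone and subadditive, and it leaves both $a^\ast$ and $\ang{\cdot}^{-s}$, $0 \leq s \leq 8$, unchanged. Applying it to both sides of the first inequality below shows that, for such $s$,
\begin{equation}\label{eq:absorb}
    a_\nu \leq \tfrac12 a_\nu^\ast + M\ang{\nu}^{-s} \text{ for all } \nu \quad\implies\quad a_\nu \leq 2M\ang{\nu}^{-s} \text{ for all } \nu.
\end{equation}

\begin{lemma}\label{lem:chain}
    Let $p_\nu \in \bbC \times \bbR^J$, $\nu \in \bbZ^{2d}$, and suppose that $a_\nu := \norm{\bfh - \bfn(p_\nu)}_\nu$ is bounded.
    \begin{enumerate}
        \item For a constant $C_0$, we have $\abs{W(\bfh - \bfn(p_\nu))} \leq C_0\, a_\nu^\ast \ang{\cdot - \nu}^9$ for all $\nu$.
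        \item If $a_\nu \leq M\ang{\nu}^{-s}$ with $2 \leq s \leq 8$, then $p := \lim_{\abs{\nu} \to \infty} p_\nu$ exists and $\abs{W(\bfh - \bfn(p))} \lesssim M\ang{\cdot}^{1-s}$.
    \end{enumerate}
    The same holds with $y \in \calS'$ in place of $\bfh$ and $c_\nu b$, $c_\nu \in \bbC$, in place of $\bfn(p_\nu)$.
\end{lemma}

\begin{proof}
    Call $\nu,\nu'$ neighbours if $\abs{\nu - \nu'}_\infty = 1$. The cubes around two neighbours share a translate of $[0,1]^{2d}$, so \eqref{eq:cube} gives $\abs{p_\nu - p_{\nu'}} \lesssim a_\nu + a_{\nu'}$. Moreover, if $\nu'$ is a lattice point closest to $z$, then
    \begin{equation}\label{eq:triangle}
        \abs{W(\bfh - \bfn(p))(z)} \lesssim a_{\nu'} + \abs{p_{\nu'} - p} \qquad \text{for every } p.
    \end{equation}
    For item~1, join $\nu$ to $\nu'$ by a path of $\lesssim \ang{z - \nu}$ neighbours. Along this path, $a \lesssim \ang{z-\nu}^8 a_\nu^\ast$. Summing over the path and using \eqref{eq:triangle} proves the claim.

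    For item~2, let $\ell \in \bbN$. Since $2d \geq 2$, any two lattice points in the shell $\ell \leq \abs{\cdot}_\infty \leq 2\ell$ can be joined within the shell by $\lesssim \ell$ neighbours. So, $p_\nu$ varies by $\lesssim M\ell^{1-s}$ on the shell. Summing over dyadic shells shows that $p$ exists and that $\abs{p_\nu - p} \lesssim M\ang{\nu}^{1-s}$. Now, use \eqref{eq:triangle}. The scalar case is proved in the same way.
\end{proof}

For $s \in \bbR$, let $X_s$ and $Y_s$ be the \emph{real} Banach spaces of all $f \in \calS'$ and all $F : \Lambda \to \bbR$, respectively, for which
\begin{equation*}
    \norm{f}_{X_s} := \sup_{z \in \bbR^{2d}} \ang{z}^s \abs{Wf(z)}, \qquad \norm{F}_{Y_s} := \sup_{\lambda \in \Lambda} \ang{\lambda}^s \abs{F(\lambda)}
\end{equation*}
are finite. From now on, $Q(f,g)$ and $L\bfh$ are restricted to $\Lambda$. Thus, $Q : X_s \times X_{s'} \to Y_{s+s'}$ is bounded and bilinear. By \eqref{eq:kernel} and \eqref{eq:weight}, the truncations of any $f \in X_s$ converge to $f$ in $X_{s-1}$. Let
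\begin{equation*}
    X := \text{the closure of } \calS \text{ in } X_4.
\end{equation*}
This is a separable space, and $X_5 \subset X \subset L^2(\bbR^d)$ continuously. The first of these inclusions is compact by the selection principle.

\begin{proposition}\label{prop:linear}
    Let $\delta$ be small and let $2 \leq s \leq 8$. If $W\bfh$ and $Wh$ tend to zero at infinity, then
    \begin{equation*}
        \norm{\bfh}_{X_{s-1}^{J+1}} \lesssim \norm{L\bfh}_{Y_s^J}, \qquad \norm{h}_{X_{s-1}} \lesssim \norm{Q(b,h)}_{Y_s}.
    \end{equation*}
\end{proposition}

\begin{proof}
    Let $\rho_1$ be given by Lemma~\ref{lem:local} for $\eta = 1/(4C_0)$ and $A = 1$, and let $\delta \leq 1/\rho_1$. We may assume that $L\bfh \in Y_s^J$. Choose $p_\nu$ to minimise $a_\nu := \norm{\bfh - \bfn(p_\nu)}_\nu$; this sequence is bounded because $W\bfh$ is. By Lemma~\ref{lem:chain} and $L\bfn(p_\nu) = 0$, item~3 of Lemma~\ref{lem:local} applies to $(\bfh - \bfn(p_\nu))/M$ whenever
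    \begin{equation*}
        M > C_0\, a_\nu^\ast + \rho_1 \sup_{\Lambda \cap B_{\rho_1}(\nu)} \abs{L\bfh},
    \end{equation*}
    and it gives $a_\nu \leq \eta M$. Hence, $a_\nu \leq \frac14 a_\nu^\ast + C \norm{L\bfh}_{Y_s^J} \ang{\nu}^{-s}$. By \eqref{eq:absorb} and Lemma~\ref{lem:chain}, there exists $p$ such that $\abs{W(\bfh - \bfn(p))} \lesssim \norm{L\bfh}_{Y_s^J} \ang{\cdot}^{1-s}$. Since $W\bfh$ tends to zero, \eqref{eq:cube} forces $p = 0$. The second inequality is the case $\bfh = (0,h,0,\dots,0)$ of the first.
\end{proof}

Define the measurement map
\begin{equation*}
    \Phi : X \to Y_4, \qquad \Phi(v) := \tfrac12\bigl( \abs{W(b+v)}^2 - \abs{Wb}^2 \bigr) = Q(b,v) + \tfrac12 Q(v,v).
\end{equation*}
The next result takes the place of the growth theorem in \cite{Wellershoff}. It is essential that $v$ may be arbitrarily large while $\delta$ stays fixed.

\begin{proposition}\label{prop:competitor}
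    Let $\delta$ be small, let $v \in X$ and let $y \in L^2(\bbR^d)$ be a competitor of $b + v$. Then, $y \sim b + u$ for some $u \in X$.
\end{proposition}

\begin{proof}
    \emph{Step 1: a rough bound.} The function $G(z) := \sup_w \ang{w-z}^{-d-2} \abs{Vy(w)}$ is finite and satisfies $G(w) \leq \ang{w-z}^{d+2} G(z)$. For $0 < \abs{\zeta} \leq 1$, the functions $(U(\zeta)\varphi - \varphi)/\abs{\zeta}$ form a bounded subset of $\calS$. So, by \eqref{eq:kernel},
    \begin{equation*}
        \abs[\big]{\abs{Vy(w+\zeta)} - \abs{Vy(w)}} \leq \abs{\ang{y, U(w)(U(\zeta)\varphi - \varphi)}} \lesssim \abs{\zeta}\, G(w).
    \end{equation*}
    For each $w$, we may choose $\abs{\zeta} \leq \delta$ with $w + \zeta \in \Lambda$. It follows that
    \begin{equation*}
        G(z) \leq 2^{d+2} \sup_{\lambda \in \Lambda} \ang{\lambda - z}^{-d-2} \abs{Vy(\lambda)} + C\delta\, G(z).
    \end{equation*}
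    If $\delta$ is small, then the last term can be absorbed, and \eqref{eq:weight} gives
    \begin{equation*}
        \abs{Wy(z)} \lesssim \sup_{\lambda \in \Lambda} \ang{\lambda - z}^{-1} \abs{W(b+v)(\lambda)} \lesssim 1 + \norm{v}_X \ang{z}^{-1}.
    \end{equation*}
    In particular, $Wy$ is bounded. Since $\ang{z}^{-1} \leq \ang{z-\nu}/\ang{\nu}$, there is a constant $A \geq 1$, independent of $v$ and $y$, such that
    \begin{equation}\label{eq:rough}
        \abs{Wy} \leq A \ang{\cdot - \nu} \qquad \text{whenever } \ang{\nu} \geq \norm{v}_X.
    \end{equation}

    \emph{Step 2: a self-improving inequality.} Choose unimodular numbers $c_\nu$ to minimise $a_\nu := \norm{y - c_\nu b}_\nu$. This sequence is bounded. Fix $\nu$ and let $h := \overline{c_\nu}\, y - b$. Then, $\abs{Wh} \leq C_0\, a_\nu^\ast \ang{\cdot - \nu}^9$ by Lemma~\ref{lem:chain}, and
    \begin{equation*}
        Q(b,h) = \Phi(v) - \tfrac12 \abs{Wh}^2 \qquad \text{on } \Lambda.
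    \end{equation*}
    Let $t \in \bbR$ minimise $\norm{h - \rmi tb}_\nu$. We apply item~2 of Lemma~\ref{lem:local} with $\rho_1$ to a multiple of $h$, as in the preceding proof, and obtain
    \begin{equation*}
        \norm{h - \rmi tb}_\nu \leq \tfrac14 a_\nu^\ast + C (a_\nu^\ast)^2 + C\norm{\Phi(v)}_{Y_4} \ang{\nu}^{-4}.
    \end{equation*}
    Since $\norm{h - \rmi tb}_\nu \leq \norm{h}_\nu = a_\nu$, we have $\abs{t} \lesssim a_\nu$ by \eqref{eq:cube}. Also, $a_\nu \leq \norm{\overline{c_\nu}\, y - \rme^{\rmi t} b}_\nu \leq \norm{h - \rmi tb}_\nu + Ct^2$. So, there is a constant $C_1$, independent of $v$ and $y$, such that
    \begin{equation}\label{eq:improve}
        a_\nu \leq \tfrac14 a_\nu^\ast + C_1 (a_\nu^\ast)^2 + C_1 \norm{\Phi(v)}_{Y_4} \ang{\nu}^{-4}, \qquad \nu \in \bbZ^{2d}.
    \end{equation}

    \emph{Step 3: decay.} Let $\rho_2$ be given by Lemma~\ref{lem:local} for $\eta = 1/(4C_1)$ and the constant $A$ from \eqref{eq:rough}. It depends on $\varphi$ only, so we may assume that $\delta \leq 1/\rho_2$. As $\Phi(v)$ tends to zero at infinity, item~1 of that lemma shows that $a_\nu \leq \eta$ for all but finitely many $\nu$. The same is then true of $a_\nu^\ast$. By \eqref{eq:improve}, we thus have $a_\nu \leq \frac12 a_\nu^\ast + M\ang{\nu}^{-4}$ for all $\nu$, where $M$ may depend on $v$ and $y$. Now, \eqref{eq:absorb} and Lemma~\ref{lem:chain} give $y = c(b+u)$ with $\abs{c} = 1$ and $u \in X_3$.

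    Finally, the equality of the data says that
    \begin{equation}\label{eq:difference}
        Q(b,u-v) = \tfrac12 Q(v,v) - \tfrac12 Q(u,u).
    \end{equation}
    The right-hand side lies in $Y_6$. So, $u - v \in X_5 \subset X$ by Proposition~\ref{prop:linear}.
\end{proof}

\subsection{Main result: Generic phase retrieval from sufficiently dense sets}\label{sec:generic}

We now fix $\delta$, depending on $\varphi$ only, such that Propositions~\ref{prop:linear} and~\ref{prop:competitor} hold. This fixes $b$ and $X$, neither of which depends on $\Lambda$.

\begin{theorem}\label{thm:ae}
    Let $\varphi$ be in general position, let $\delta$, $b$ and $X$ be as above, and let $\Lambda$ be $\delta$-dense. Let $\bbP$ be a Borel probability measure on $X$ whose null sets are preserved under translation by the elements of a dense subspace $\calD \subset X$. Then, $b + v \in \frE_\varphi(\Lambda)$ for $\bbP$-almost every $v \in X$.
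\end{theorem}

We first extract a Fredholm equation from the overdetermined equation $\Phi(u) = \Phi(v)$.

\begin{lemma}\label{lem:inverse}
    There exist compact linear operators $R : Y_6 \to X$ and $\bfR : Y_6^J \to X^{J+1}$ such that $RQ(b,h) = h$ for all $h \in X$ with $Q(b,h) \in Y_6$, and $\bfR L\bfh = \bfh$ for all $\bfh \in X^{J+1}$ with $L\bfh \in Y_6^J$.
\end{lemma}

\begin{proof}
    Choose $\psi \in C_c^\infty(\bbR^d)$ and a lattice $\Gamma \subset \bbR^{2d}$ such that
    \begin{equation}\label{eq:expansion}
        f = \sum_{\gamma \in \Gamma} \ang{f, U(\gamma)\psi}\, U(\gamma)\psi, \qquad f \in L^2(\bbR^d);
    \end{equation}
    see \cite[Section~6.4]{Groechenig}. By Proposition~\ref{prop:linear} and \eqref{eq:kernel}, the real and imaginary parts of $Q(b,h) \mapsto \ang{h, U(\gamma)\psi}$ are well-defined linear functionals on a subspace of $Y_6$, and their norms are $\lesssim m(\gamma)\ang{\gamma}^{-5}$. Extend them to $Y_6$ by the Hahn--Banach theorem and use the extensions as the coefficients in \eqref{eq:expansion}. Since $V\psi$ decays rapidly, this defines a bounded operator $R : Y_6 \to X_5$, which is compact as an operator into $X$. The construction of $\bfR$ is the same in each component.
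\end{proof}

For $v \in X$, define operators on $X$ and $X^{J+1}$, respectively, by
\begin{equation*}
    K_v h := RQ(v,h), \qquad \bfK_v \bfh := \bfR \bigl(Q(v,h_j)\bigr)_{j=1}^J.
\end{equation*}
They are compact and depend linearly and continuously on $v$. So, the set
\begin{equation*}
    X_{\mathrm{reg}} := \{ v \in X \mid I + K_v \text{ and } I - \bfK_v \text{ are invertible} \}
\end{equation*}
is open and contains zero. The map
\begin{equation*}
    \Psi : X \to X, \qquad \Psi(v) := v + \tfrac12 RQ(v,v),
\end{equation*}
is smooth, with $\Psi'(v) = I + K_v$. If $u,v \in X$ satisfy $\Phi(u) = \Phi(v)$, then \eqref{eq:difference} holds with a right-hand side in $Y_8$. By Proposition~\ref{prop:linear} and Lemma~\ref{lem:inverse}, we conclude that
\begin{equation}\label{eq:reduction}
    \Phi(u) = \Phi(v) \quad\implies\quad u - v \in X_7 \text{ and } \Psi(u) = \Psi(v).
\end{equation}

The following lemma is our substitute for the stress matrix condition in \cite{Connelly}. It is the reason for introducing the test family.

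\begin{lemma}\label{lem:range}
    Let $v \in X_{\mathrm{reg}}$ and $u \in X$. If $\Phi(u) = \Phi(v)$ and $\ran \Phi'(u) \subset \ran \Phi'(v)$, then $u = v$.
\end{lemma}

\begin{proof}
    Let $h_0 := u - v$, which lies in $X_7$ by \eqref{eq:reduction}. Note that $\Phi'(v) k = Q(b+v,k)$. For every $k \in X$, the function $Q(h_0,k) = \Phi'(u)k - \Phi'(v)k$ lies in the range of $\Phi'(v)$. So, there exists $k' \in X$ with
    \begin{equation}\label{eq:kprime}
        Q(h_0,k) = Q(b,k') + Q(v,k').
    \end{equation}
    This equation shows that $Q(b,k') \in Y_6$. Applying $R$, we find $k' = (I + K_v)^{-1} RQ(h_0,k)$.

    Fix $j \in \{1,\dots,J\}$ and let $k$ run through the truncations of $b_j \in X_0$. They converge to $b_j$ in $X_{-1}$, so $Q(h_0,k) \to Q(h_0,b_j)$ in $Y_6$. Hence, $k'$ converges to some $h_j \in X$, and \eqref{eq:kprime} becomes $Q(h_0,b_j) - Q(b,h_j) = Q(v,h_j)$ in the limit. In other words, $\bfh = (h_0,\dots,h_J) \in X^{J+1}$ satisfies $L\bfh = (Q(v,h_j))_{j=1}^J \in Y_6^J$. Applying $\bfR$ gives $\bfh = \bfK_v \bfh$, and so $\bfh = 0$.
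\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ae}]
    We use the following criterion. A Borel set $\Sigma \subset X$ is $\bbP$-null if there is a finite-dimensional subspace $\{0\} \neq E \subset \calD$ such that $\Sigma$ meets every translate of $E$ in a set of Lebesgue measure zero. Indeed, Fubini's theorem gives $\bbP(\Sigma - w) = 0$ for almost every $w \in E$, and hence $\bbP(\Sigma) = 0$. Fix a countable set $\calD_0 \subset \calD \setminus \{0\}$ which is dense in $X$.

    \emph{Step 1: almost every $v$ lies in $X_{\mathrm{reg}}$.} Since $X_{\mathrm{reg}}$ is open and nonempty, its complement is the union of the Borel sets $\{ v \notin X_{\mathrm{reg}} \mid v + w \in X_{\mathrm{reg}} \}$, $w \in \calD_0$. A line with direction $w$ that meets the set belonging to $w$ contains a point $v_0 \in X_{\mathrm{reg}}$. The operator
    \begin{equation*}
        I + K_{v_0 + tw} = (I + K_{v_0})\bigl(I + t(I + K_{v_0})^{-1} K_w\bigr)
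    \end{equation*}
    is invertible for all but countably many $t$ because $K_w$ is compact. The same goes for $I - \bfK_{v_0+tw}$. So, the criterion applies.

    \emph{Step 2: for almost every $v \in X_{\mathrm{reg}}$, the operator $\Psi'(u)$ is invertible at every solution $u$ of $\Psi(u) = \Psi(v)$.} Here, we follow \cite{Smale}. Call $u$ critical if $\Psi'(u)$ is not invertible. Cover $X_{\mathrm{reg}}$ by countably many open sets $O$ which $\Psi$ maps diffeomorphically onto open sets. For each of them, consider $\Theta := (\Psi|_O)^{-1} \circ \Psi$ on the open set $\Psi^{-1}(\Psi(O))$. We have to show that $\Theta$ maps the critical points in its domain to a null set.

    The derivatives of $\Theta$ are Fredholm operators of index zero. Given $u_0$ in the domain, we can therefore choose a finite-dimensional subspace $\{0\} \neq E \subset \calD$ with $\ran\Theta'(u) + E = X$ for $u = u_0$, and then for all $u$ in an open neighbourhood $O'$ of $u_0$. For every $v$, the set $O' \cap \Theta^{-1}(v + E)$ is thus empty or a smooth, second countable manifold of dimension $\dim E$, whose tangent space at $u$ contains $\ker\Theta'(u)$. A critical point $u$ on this manifold is hence a critical point of the restriction of $\Theta$ to it, viewed as a map into $v + E$. By Sard's theorem, the images of these points have Lebesgue measure zero in $v + E$.

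    Let $\Sigma$ be the image under $\Theta$ of the critical points in a closed ball around $u_0$ that is contained in $O'$. As a compact perturbation of the identity, $\Psi$ maps closed bounded sets to closed sets. So, $\Sigma$ is a Borel set, and it is null by the criterion. Countably many such balls cover the domain of $\Theta$.

    \emph{Step 3: conclusion.} Suppose that $v$ lies outside the null sets from Steps~1 and~2 and that $b + v \notin \frE_\varphi(\Lambda)$. By Proposition~\ref{prop:competitor}, there exists $u \in X$ with $u \neq v$ and $\Phi(u) = \Phi(v)$. By \eqref{eq:reduction} and Step~2, $\Psi(u) = \Psi(v)$ and $u$ is not critical.

    Cover the non-critical points by countably many open sets $O$ which $\Psi$ maps diffeomorphically onto open sets. For each of them, define smooth maps
    \begin{equation*}
        \Xi := (\Psi|_O)^{-1} \circ \Psi, \qquad F := \Phi \circ \Xi - \Phi \qquad \text{on } X_{\mathrm{reg}} \cap \Psi^{-1}(\Psi(O)).
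    \end{equation*}
    For a set $O$ containing $u$, we have $\Xi(v) = u$ and $F(v) = 0$. If $F'(v)$ vanished, then we would have $\Phi'(u)\Xi'(v) = \Phi'(v)$ with $\Xi'(v)$ invertible, and Lemma~\ref{lem:range} would give $u = v$. So, $F'(v)w \neq 0$ for some $w \in \calD_0$.

    Hence, $v$ lies in one of the countably many Borel sets $\{ F = 0,\ F'(\cdot) w \neq 0 \}$. Such a set meets every line with direction $w$ in isolated points only, so it is null by the criterion.
\end{proof}

The theorems from the introduction now follow.

\begin{proof}[Proof of Theorem~\ref{thm:reference}]
    If $\Lambda$ is $\delta$-dense, then $S\Lambda$ is $\norm{S}\delta$-dense. By \eqref{eq:metaplectic} and Lemma~\ref{lem:position}, we may therefore assume that $\varphi$ has norm one and is in general position. Let $(H_n)_{n \in \bbN_0^d}$ be the Hermite basis of $L^2(\bbR^d)$, let $\xi_n$ be independent standard complex Gaussian random variables, and set
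    \begin{equation*}
        \xi := \sum_{n \in \bbN_0^d} 2^{-\abs{n}} \xi_n H_n, \qquad \varrho := b + \xi.
    \end{equation*}
    The series converges almost surely in $\calS$ and hence in $X$. Let $\calD$ be the space of finite complex linear combinations of the $H_n$, which is dense in $\calS$ and hence in $X$. Translation by an element of $\calD$ shifts finitely many of the $\xi_n$, so it preserves the null sets of the law of $f/t + \xi$. By Theorem~\ref{thm:ae}, $b + f/t + \xi$ is almost surely an example. So is its multiple $f + t\varrho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Take the smaller of the constants $\delta$ from Theorems~\ref{thm:reference} and~\ref{thm:frame}. By Lemma~\ref{lem:gdelta}, $\frE_\varphi(\Lambda)$ is a $G_\delta$ set. For $f \in \calS$, we almost surely have $f + \varrho/n \in \frE_\varphi(\Lambda)$ for all $n \in \bbN$. So, the closure of $\frE_\varphi(\Lambda)$ contains $\calS$ and equals $L^2(\bbR^d)$.
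\end{proof}

\subsection{On the counterexamples and the restrictions in our main results}

In general, ``dense $G_\delta$'' in Theorem~\ref{thm:main} cannot be replaced by ``open and dense''. The counterexamples are dense for compactly supported windows (Example~\ref{ex:compact}) and for the Gaussian on planar lattices \cite{ABSW}.

The constant $\delta$ has to depend on the window. Indeed, let $\Lambda = a\bbZ^{2d}$ for any $a > 0$, and let $\varphi$ be supported in $(0,a/2)^d$. Then, $V_\varphi h$ vanishes on $\Lambda$ for every $h$ supported in $(a/2,a)^d$. So, every $f$ has competitors $f + h$ of arbitrarily large norm, and $\frE_\varphi(\Lambda)$ is empty.

\begin{remark}
    \begin{enumerate}
        \item Uniform discreteness is used only for the $G_\delta$ property. Every $\delta/2$-dense set contains a uniformly discrete, $\delta$-dense subset, and $\frE_\varphi(\Lambda)$ grows with $\Lambda$. So, with $\varphi$ and $\delta$ as in Theorem~\ref{thm:main}, $\frC_\varphi(\Lambda)$ is meagre for every $\delta/2$-dense set $\Lambda$.
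        \item Our constant $\delta$ comes from a compactness argument, and we do not obtain an estimate for it. More is known for the Gaussian window in dimension one. Uniformly discrete sets of lower Beurling density greater than one are sampling sets \cite{SeipWallsten}, so the result of \cite{Wellershoff} and Lemma~\ref{lem:gdelta} show that the examples form a dense $G_\delta$ set for all of them. We do not know whether the conclusion of Theorem~\ref{thm:main} holds for every Schwartz window and every lattice which is a sampling set for it.
    \end{enumerate}
\end{remark}

\begin{thebibliography}{99}

\bibitem{ABSW} R.~Alaifari, F.~Bartolucci, S.~Steinerberger and M.~Wellershoff. On the connection between uniqueness from samples and stability in Gabor phase retrieval. \emph{Sampl. Theory Signal Process. Data Anal.}, 22, 2024.

\bibitem{AlaifariGrohs} R.~Alaifari and P.~Grohs. Phase retrieval in the general setting of continuous frames for Banach spaces. \emph{SIAM J. Math. Anal.}, 49, 2017.

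\bibitem{AlaifariWellershoffBand} R.~Alaifari and M.~Wellershoff. Uniqueness of STFT phase retrieval for bandlimited functions. \emph{Appl. Comput. Harmon. Anal.}, 50, 2021.

\bibitem{AlaifariWellershoffCounter} R.~Alaifari and M.~Wellershoff. Phase retrieval from sampled Gabor transform magnitudes: counterexamples. \emph{J. Fourier Anal. Appl.}, 28, 2022.

\bibitem{Phasebook} M.~Allain et al. Phasebook: a survey of selected open problems in phase retrieval. \emph{Sampl. Theory Signal Process. Data Anal.}, 23, 2025.

\bibitem{BalanCasazzaEdidin} R.~Balan, P.~Casazza and D.~Edidin. On signal reconstruction without phase. \emph{Appl. Comput. Harmon. Anal.}, 20, 2006.

\bibitem{Barmherzig} D.~A.~Barmherzig, J.~Sun, T.~J.~Lane, P.-N.~Li and E.~J.~Cand\`es. Holographic phase retrieval and reference design. arXiv:1901.06453, 2019.

\bibitem{Beurling} A.~Beurling. \emph{The Collected Works of Arne Beurling, Vol.~2: Harmonic Analysis}. Birkh\"auser, 1989.

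\bibitem{Connelly} R.~Connelly. Generic global rigidity. \emph{Discrete Comput. Geom.}, 33, 2005.

\bibitem{DGLT} J.~de Dios Pont, J.~Greilhuber, L.~Liehr and M.~A.~Taylor. Phase retrieval from a uniformly discrete point set. arXiv:2609.28341, 2026.

\bibitem{DJLT} J.~de Dios Pont, P.~Jaming, L.~Liehr and M.~A.~Taylor. Prescribed holes in the time frequency plane and ptychographic phase retrieval. arXiv:2611.40713, 2026.

\bibitem{FeichtingerGroechenig} H.~G.~Feichtinger and K.~Gr\"ochenig. Banach spaces related to integrable group representations and their atomic decompositions, I. \emph{J. Funct. Anal.}, 86, 1989.

\bibitem{Folland} G.~B.~Folland. \emph{Harmonic Analysis in Phase Space}. Princeton University Press, 1989.

\bibitem{GortlerHealyThurston} S.~J.~Gortler, A.~D.~Healy and D.~P.~Thurston. Characterizing generic global rigidity. \emph{Amer. J. Math.}, 132, 2010.

\bibitem{GroechenigDescribing} K.~Gr\"ochenig. Describing functions: atomic decompositions versus frames. \emph{Monatsh. Math.}, 112, 1991.

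\bibitem{Groechenig} K.~Gr\"ochenig. \emph{Foundations of Time-Frequency Analysis}. Birkh\"auser, 2001.

\bibitem{GOR} K.~Gr\"ochenig, J.~Ortega-Cerd\`a and J.~L.~Romero. Deformation of Gabor systems. \emph{Adv. Math.}, 277, 2015.

\bibitem{GrohsLiehrBarriers} P.~Grohs and L.~Liehr. On foundational discretization barriers in STFT phase retrieval. \emph{J. Fourier Anal. Appl.}, 28, 2022.

\bibitem{GrohsLiehrInjectivity} P.~Grohs and L.~Liehr. Injectivity of Gabor phase retrieval from lattice measurements. \emph{Appl. Comput. Harmon. Anal.}, 62, 2023.

\bibitem{GrohsLiehrRoot} P.~Grohs and L.~Liehr. Phaseless sampling on square-root lattices. arXiv:2209.11127, 2022.

\bibitem{GrohsLiehrRathmairMulti} P.~Grohs, L.~Liehr and M.~Rathmair. Multi-window STFT phase retrieval: lattice uniqueness. arXiv:2207.10620, 2022.

\bibitem{GrohsLiehrRathmairLiouville} P.~Grohs, L.~Liehr and M.~Rathmair. Phase retrieval in Fock space and perturbation of Liouville sets. \emph{Rev. Mat. Iberoam.}, 41, 2025.

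\bibitem{GrohsLiehrShafkulovska} P.~Grohs, L.~Liehr and I.~Shafkulovska. From completeness of discrete translates to phaseless sampling of the short-time Fourier transform. arXiv:2211.05687, 2022.

\bibitem{Jaffard} S.~Jaffard. Contr\^ole interne exact des vibrations d'une plaque rectangulaire. \emph{Portugal. Math.}, 47, 1990.

\bibitem{JaganathanEldarHassibi} K.~Jaganathan, Y.~C.~Eldar and B.~Hassibi. STFT phase retrieval: uniqueness guarantees and recovery algorithms. \emph{IEEE J. Sel. Top. Signal Process.}, 10, 2016.

\bibitem{Kahane} J.-P.~Kahane. Pseudo-p\'eriodicit\'e et s\'eries de Fourier lacunaires. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 79, 1962.

\bibitem{NiYueCheungSo} S.~X.-Y.~Ni, M.-C.~Yue, K.-F.~Cheung and A.~M.-C.~So. Phase retrieval via sensor network localization. arXiv:1803.07818, 2018.

\bibitem{SeipWallsten} K.~Seip and R.~Wallst\'en. Density theorems for sampling and interpolation in the Bargmann--Fock space II. \emph{J. Reine Angew. Math.}, 429, 1992.

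\bibitem{Smale} S.~Smale. An infinite dimensional version of Sard's theorem. \emph{Amer. J. Math.}, 87, 1965.

\bibitem{Wellershoff} M.~Wellershoff. On a dense set of functions determined by sampled Gabor magnitude. arXiv:2507.14556, 2025.

\end{thebibliography}

\end{document}
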